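# A Short Convergence Proof for Distributed Riemannian SGD with Random Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Xian and Huang state convergence bounds for single-machine, centralized and decentralized SGD with random shuffling on the Stiefel manifold, assuming smooth losses with bounded gradients. We give an elementary proof of all three bounds, over the full stated ranges of learning rates, with stationarity measured by the Riemannian gradient. One lemma reduces every case to a scalar inequality, and consensus follows from an induction on the deviation from linear gossip.

The decentralized statement contains an undefined constant $\gamma$. We show that $\gamma=O(\log^2 n)$ suffices for $n$ workers, and that $\gamma$ can be independent of $n$ when an epoch has $K\ge n$ iterations. A separate example, using a directed network and a specially built retraction, shows that no value independent of $n$ works in full generality. For $N$ samples, bounded batch sizes and $\epsilon=O(N^{-1/2})$, we recover the oracle complexity $O(\sqrt N\epsilon^{-3})$. As in the original, the decentralized complexity requires $K\ge n$.

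## 1 Introduction

Orthogonality constraints occur in many learning tasks, principal component analysis being the standard example. Large instances are often divided among several workers, each of which passes through its data in a fresh random order in every epoch. The underlying problem is

$$\min_{x\in\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1{K_i}\sum_{j=1}^{K_i}F_i(x;\xi^i_j),\tag{1}$$

where $\mathcal M=St(d,r)=\{x\in\mathbb R^{d\times r}:x^Tx=I_r\}$ and $N=\sum_iK_i$.

[Xian and Huang] propose three shuffling methods for (1), called RSGD-R, CRSGD-R and DRSGD-R. Their analysis has to deal with dependent samples, retraction errors, and consensus on a nonconvex set. We show that the last two can be handled as additive errors in linear recursions. Our contributions are the following.

- We prove Theorems 1–3 of [Xian and Huang] from one lemma, without importing any result on shuffling, manifold consensus or perturbation of projections. In their Theorems 1 and 2, the leading constant improves from 12 to 4.
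- We bound the consensus error for small steps by unrolling linear gossip. The only curvature estimate needed is that a chord of $\mathcal M$ has a quadratically small normal component.
- We give explicit values for the undefined constant $\gamma$ in their Theorem 3, and show that its dependence on $n$ cannot be removed under the stated assumptions.

Section 5 contains the entire convergence proof. The example in the appendix is not used in it.

## 2 Preliminary

### 2.1 Riemannian Optimization

We write $\|\cdot\|$ for the Frobenius norm. The orthogonal projection onto $T_x\mathcal M$ is $P_xv=v-\frac12x(x^Tv+v^Tx)$, and $\operatorname{grad}F(x)=P_x\nabla F(x)$. Note that $P_xx=0$.

As in [Xian and Huang], the retraction is assumed to satisfy $R_x(u)=x+u+O(\|u\|^2)$. We call the constant $M$:

$$\|R_x(u)-x-u\|\le M\|u\|^2\qquad(x\in\mathcal M,\ u\in T_x\mathcal M).\tag{2}$$

A bound for small $u$ extends to all $u$, since the left side is at most $2\sqrt r+\|u\|$.

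For $x,y\in\mathcal M$, expanding gives $x^T(y-x)+(y-x)^Tx=-(y-x)^T(y-x)$. Hence

$$\|(I-P_x)(y-x)\|\le\tfrac12\|y-x\|^2.\tag{3}$$

This identity is property (P3) of [Chen *et al.*, 2021b].

### 2.2 Decentralized Optimization

Given $x^1,\dots,x^n\in\mathcal M$, let $\hat x$ be their Euclidean mean and put $V=\frac1n\sum_i\|x^i-\hat x\|^2$. The induced arithmetic mean $\bar x$ minimizes $\frac1n\sum_i\|x^i-y\|^2$ over $y\in\mathcal M$, with ties broken by a fixed rule. It satisfies

$$\frac1n\sum_i\|x^i-\bar x\|^2\le2V,\qquad\|\hat x-\bar x\|\le V.\tag{4}$$

For the first inequality, compare $\bar x$ with $y=x^j$ and average over $j$. For the second, optimality makes $\hat x-\bar x$ normal at $\bar x$. It therefore equals $\frac1n\sum_i(I-P_{\bar x})(x^i-\bar x)$, and (3) applies. Lemma 1 of [Chen *et al.*, 2021b] contains the first inequality and a local version of the second.

[Chen *et al.*, 2021a; 2021b] analyze decentralized methods on $\mathcal M$ through a local linear rate of consensus. The work closest to our consensus argument is [Hu and Deng, 2024], which allows one gossip round per iteration and also absorbs quadratic errors by induction. We run such an induction worker by worker, using a mixing estimate familiar from [Duchi *et al.*, 2012].

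### 2.3 Random Shuffling

[Mishchenko *et al.*, 2020] prove the corresponding Euclidean rate. They treat an epoch as one inexact gradient step and control the drift within it by the variance of sampling without replacement. We use both ideas. Viewing the network average as an inexact centralized shuffling method appears, in Euclidean space, in [Huang *et al.*, 2021].

## 3 Algorithms

In epoch $t$, worker $i$ permutes its data uniformly and cuts it into $K$ equal batches $\pi^{t,i}_0,\dots,\pi^{t,i}_{K-1}$. The permutations are independent across workers and epochs. The loss of a batch is the mean over its samples. For a learning rate $\eta$, put

$$h=\frac\eta K,\qquad g^i_k(x)=\operatorname{grad}F_i(x;\pi^{t,i}_k),\qquad g_k=\frac1n\sum_ig^i_k.$$

We omit $t$ when possible. Each epoch starts where the previous one ended.

### 3.1 Centralized Algorithm

CRSGD-R starts at $x^0_0$ and iterates

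$$x_{k+1}=R_{x_k}\big(-hg_k(x_k)\big).$$

RSGD-R is the case $n=1$.

### 3.2 Decentralized Algorithm

In DRSGD-R, all $n\ge2$ workers start at $x_0^0$. With mixing matrix $W$ and consensus stepsize $\alpha$, they iterate

$$x^i_{k+1}=R_{x^i_k}\Big(\alpha P_{x^i_k}\sum_jW_{ij}x^j_k-hg^i_k(x^i_k)\Big).$$

## 4 Convergence Analysis

### 4.1 RSGD-R and CRSGD-R

We keep the assumptions of [Xian and Huang].

**Assumption 1.** *(Lower Bound) $f\ge f^*$ on $\mathcal M$. We write $\Delta=f(x^0_0)-f^*$.*

**Assumption 2.** *(Lipschitz Smoothness) Every $\nabla F_i(\cdot;\xi)$ is $L_0$-Lipschitz on $\mathcal M$.*

**Assumption 3.** *(Bounded Gradient) $\|\nabla F_i(x;\xi)\|\le G$ on $\mathcal M$.*

**Lemma 1.** *Under Assumptions 2 and 3 there is an $L>0$ such that, for all $x,y\in\mathcal M$ and all samples,*

$$\begin{gathered}f(y)\le f(x)+\langle\operatorname{grad}f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\\ \|\operatorname{grad}F_i(x;\xi)-\operatorname{grad}F_i(y;\xi)\|\le L\|x-y\|.\end{gathered}\tag{5}$$

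As in the original, $L$ denotes this enlarged constant from now on. The original theorems print $\nabla f$ on their left sides, which must be read as $\operatorname{grad}f$. Indeed, $f(x)=\|x\|^2$ is constant on $\mathcal M$ but has $\|\nabla f\|^2=4r$ there.

**Theorem 1** (Theorems 1 and 2 of [Xian and Huang]). *Let Assumptions 1–3 hold and let $\eta\le\min\{\frac1{6L},\frac K{4MG}\}$. For all $n,K,T\ge1$, CRSGD-R satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}f(x^t_0)\|^2\le\frac{4\Delta}{\eta T}+\frac{16L^2G^2\eta^2}{nK}+\frac{20M^2G^4\eta^2}{nK^2}.$$

### 4.2 DRSGD-R

**Assumption 4.** *(Spectral Gap) $W$ is nonnegative and doubly stochastic, and $\lambda=\|W-J\|_2<1$, where $J=\frac1n\mathbf 1\mathbf 1^T$.*

Let $\delta$ be the smallest eigenvalue of $W$. A nonsymmetric $W$ may have complex eigenvalues, so in that case we use $(W+W^T)/2$. With the abbreviation $s$, the original parameters are

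$$\alpha=\frac1{2(1-\delta)},\quad s=\alpha(1-\lambda),\quad\rho=1-\frac s4,\quad\nu=1+\frac4s,\quad C_1=2M+\frac{(\gamma+4\sqrt r)\nu}{1-\rho}.$$

The original statement does not define $\gamma$. We set $\gamma_n=(M+1)(3+\ln n)^2$ and call the step *small* if

$$40\gamma_nhG\le s^2.\tag{6}$$

**Lemma 2.** *Under Assumptions 3 and 4 and condition (6), every iterate of DRSGD-R satisfies*

$$\frac1n\sum_i\|x^i_k-\bar x_k\|^2\le2V_k\le D^2,\qquad D=\frac{4hG}s.$$

Since $16/s^2\le\nu/(1-\rho)$, this gives the consensus bound of [Xian and Huang] for small steps. The next theorem does not assume (6).

**Theorem 2** (Theorem 3 of [Xian and Huang]). *Let Assumptions 1–4 hold and let $\eta\le\frac1{4L}$. With $\gamma=\gamma_n$, DRSGD-R satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}f(\bar x^t_0)\|^2\le\frac{4\Delta}{\eta T}+\frac{8L^2\eta^2G^2}{nK}+\frac{8\nu L^2\eta^2G^2}{(1-\rho)K^2}+\frac{8C_1^2\eta^2G^4}{K^2}.\tag{7}$$

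*In two cases $\gamma$ can be chosen independently of $n$:*

1. *If (6) holds, $\gamma=3M$ suffices.*
2. *If $K\ge n$, $\gamma=\gamma_{n_0}$ suffices, where $n_0=1+\big(100(M+1)G/(Ls^2)\big)^2$.*

**Remark 1.** Let the batch sizes be $O(1)$, so that $N=\Theta(nK)$. For DRSGD-R also let $K\ge n$, as in the original Remark 3. Both bounds then have the form $4\Delta/(\eta T)+O(\eta^2/N)$, with constants depending only on $L,G,M,r,s$.

Take $\eta=c\min\{1,\sqrt N\epsilon\}$ for a small constant $c$, and $T=\lceil 8\Delta/(\eta\epsilon^2)\rceil$. This gives $\epsilon$-stationarity with $O(N\epsilon^{-2}+\sqrt N\epsilon^{-3})$ oracle calls, shared among the $n$ workers. The count is $O(\sqrt N\epsilon^{-3})$ when $\epsilon=O(N^{-1/2})$, which is the range where the original choice $\eta\asymp\sqrt N\epsilon$ is admissible. For DRSGD-R, $h\le c/n$ ensures (6), so the consensus error is $O(\epsilon^2)$.

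**Proposition 1.** *There are instances satisfying Assumptions 1–4, with $K=r=1$, $n\to\infty$, fixed $L,G,M$, $s\ge\frac1{64}$ and $\eta\le\min\{\frac1{4L},\frac K{4MG}\}$, for which (7) forces $\gamma=\Omega(\ln n)$.*

**Remark 2.** These instances use directed networks and specially built smooth retractions, both of which the original assumptions allow. We do not close the gap between $\ln n$ and $\ln^2n$. Nor do we decide whether the dependence on $n$ disappears for the polar retraction with symmetric $W$.

### 4.3 Comparisons with Related Works

The version of [Xian and Huang] available to us contains no proofs. We therefore compare with the analyses it builds on, and with the shorter consensus argument of [Hu and Deng, 2024].

| Analysis | Gossip rounds per step | Geometric tools for consensus, besides (2) |
|---|---|---|
| [Chen *et al.*, 2021a; 2021b] | $\lceil\log_\lambda\frac1{2\sqrt n}\rceil$ | Restricted secant inequality, invariant region with two radii, nonexpansiveness of the polar retraction |
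| [Hu and Deng, 2024] | 1 | Proximal smoothness, Lipschitz bounds for the projection onto $\mathcal M$, second-order comparison of projection and retraction |
| This paper | 1 | Inequality (3) |

*Table 1: Ingredients of consensus proofs.*

Both earlier analyses assume symmetric $W$. Hu and Deng keep the unnormalized disagreement bounded, which in the worst case restricts the step to order $n^{-1/2}$. Condition (6) loses only $\ln^2n$.

Our shuffling lemma condenses the argument of [Mishchenko *et al.*, 2020]. Averaging over epochs and shuffles inside one norm turns the drift estimate into a triangle inequality. The same lemma then covers all three algorithms, without the Lyapunov function that couples descent and consensus in [Huang *et al.*, 2021].

## 5 Proofs

### 5.1 Smoothness

*Proof of Lemma 1.* The formula for $P_x$ gives $\|(P_x-P_y)v\|\le2\|x-y\|\|v\|$. So each $\operatorname{grad}F_i(\cdot;\xi)$ is $(L_0+2G)$-Lipschitz.

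If a curve of length $\ell$ in $\mathcal M$ joins $x$ to $y$, integrating along it gives
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le L_0\ell^2/2.$$
On a compact submanifold we can take $\ell\le2\|y-x\|$ whenever $\|y-x\|$ is below a fixed threshold. Above that threshold the left side is bounded, so it is again at most a constant times $\|y-x\|^2$. By (3), replacing $\nabla f$ with $\operatorname{grad}f$ costs at most $\frac G2\|y-x\|^2$. ∎

If Assumption 2 holds on the convex hull of $\mathcal M$, we may integrate along the segment and take $L=L_0+2G$.

### 5.2 One Lemma for All Three Algorithms

For a random matrix $Y^t$ defined in every epoch, consider the norm

$$\|Y\|_{\rm av}=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|Y^t\|^2\Big)^{1/2}.$$

Let $z^t_0,\dots,z^t_K\in\mathcal M$ be random points with $z^0_0=x^0_0$ and $z^{t+1}_0=z^t_K$. Suppose that $z^t_0$ depends only on the shuffles before epoch $t$. Define the *defects* $w_k$ by

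$$z_{k+1}=z_k-h\big(g_k(z_0)+w_k\big).\tag{8}$$

Put $p=\operatorname{grad}f(z_0)$ and

$$a=\|p\|_{\rm av},\qquad b=\max_k\|z_k-z_0\|_{\rm av},\qquad w=\max_k\|w_k\|_{\rm av},\qquad\sigma=\frac G{\sqrt{2nK}}.$$

**Lemma 3.** *Let Assumptions 1–3 hold and let $\eta L\le1$.*

*(a) We have $\|g_k(z_0)\|_{\rm av}\le a+G/\sqrt n$ and $b\le\eta(a+w+\sigma)$.*

*(b) If $w\le\beta a+c$ with $2\beta^2<1$, then $a^2\le\dfrac{4\Delta}{\eta T}+\dfrac{2c^2}{1-2\beta^2}$.*

*Proof.* (a) Condition on the earlier epochs and let $Y^i_k=g^i_k(z_0)-\operatorname{grad}f_i(z_0)$. For fixed $i$, these $K$ matrices are exchangeable and sum to zero. They are therefore centered, with second moment at most $G^2$. For $j\ne k$,
$$(K-1)\,\mathbb E\langle Y^i_j,Y^i_k\rangle=-\mathbb E\|Y^i_k\|^2\le0.$$
Different workers are independent, so every fixed set $S$ of indices satisfies

$$\Big\|\sum_{j\in S}\big(g_j(z_0)-p\big)\Big\|_{\rm av}^2\le\frac{|S|G^2}n.$$

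The case $|S|=1$ gives the first claim. Replacing $S$ by its complement only changes the sign of the sum, so its norm is always at most $G\sqrt{K/(2n)}=K\sigma$. Summing the first $k$ equations (8) now gives $\|z_k-z_0\|_{\rm av}\le hk(a+w)+hK\sigma$, which proves the second claim.

(b) Summing (8) over a whole epoch gives $z_K=z_0-\eta(p+\bar w)$, where $\bar w=\frac1K\sum_kw_k$. By (5) and $\eta L\le1$,

$$f(z_K)-f(z_0)\le-\eta\langle p,p+\bar w\rangle+\tfrac\eta2\|p+\bar w\|^2=\tfrac\eta2\big(\|\bar w\|^2-\|p\|^2\big).$$

Taking expectations and summing over epochs yields $a^2\le2\Delta/(\eta T)+w^2$. By Cauchy–Schwarz, $(\beta a+c)^2\le\frac12a^2+c^2/(1-2\beta^2)$. Substituting this proves (b). ∎

It remains to bound the defect of each algorithm.

### 5.3 The Centralized Case

*Proof of Theorem 1.* Take $z_k=x_k$ and put $\theta=MhG\le\frac14$. By (2), (5) and $\|g_k\|\le G$,

$$\|w_k\|\le L\|x_k-x_0\|+\theta\|g_k(x_k)\|.$$

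Lemma 3(a) and $\eta L\le\frac16$ give

$$w\le Lb+\theta\Big(Lb+a+\frac G{\sqrt n}\Big)\le\frac5{24}(a+w)+\frac a4+\frac54L\eta\sigma+\frac{\theta G}{\sqrt n}.$$

Equivalently, $19w\le11a+30L\eta\sigma+24\theta G/\sqrt n$. By Lemma 3(b),

$$a^2\le\frac{4\Delta}{\eta T}+\frac2{119}\Big(30L\eta\sigma+\frac{24\theta G}{\sqrt n}\Big)^2\le\frac{4\Delta}{\eta T}+32L^2\eta^2\sigma^2+\frac{20\,\theta^2G^2}n.$$

This is the stated bound. ∎

### 5.4 The Decentralized Case

**The linear part.** Let $A=I-\alpha(I-W)$. Since $W_{ii}\ge\delta$, we have $A_{ii}\ge\frac12$. Thus $2A-I$ is nonnegative and doubly stochastic, and has spectral norm at most 1. Expanding $\|(2A-I)v\|^2\le\|v\|^2$ for $v\perp\mathbf 1$ gives

$$\|Av\|^2\le\langle v,Av\rangle\le(1-s)\|v\|^2.$$

Hence $s\le1$ and $\|A^m-J\|_2\le(1-s/2)^m$. Each absolute row sum of $A^m-J$ is at most 2, and also at most $\sqrt n\|A^m-J\|_2$. So for every $i$,

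$$\sum_{m\ge0}\sum_j|(A^m-J)_{ij}|\le2+2\int_0^\infty\min\{1,\sqrt n\,e^{-su/2}\}\,du\le\kappa:=\frac{2(3+\ln n)}s.\tag{9}$$

**The remainder.** Define $e^i_k$ by

$$x^i_{k+1}=\sum_jA_{ij}x^j_k-hg^i_k(x^i_k)+e^i_k.\tag{10}$$

Drop the index $k$, and put $v^i=\sum_jA_{ij}(x^j-x^i)$ and $\Gamma^i=\sum_jA_{ij}\|x^j-x^i\|^2$. The retraction is applied to $P_{x^i}v^i-hg^i(x^i)$.

The off-diagonal entries in each row of $A$ sum to at most $\frac12$, so Cauchy–Schwarz gives $\|v^i\|^2\le\Gamma^i/2$. By (3), $\|(I-P_{x^i})v^i\|\le\Gamma^i/2$. Together with (2), these imply

$$\|e^i\|\le\tfrac12\Gamma^i+M(\|v^i\|+hG)^2\le(M+\tfrac12)\Gamma^i+2Mh^2G^2.\tag{11}$$

*Proof of Lemma 2.* Number the iterations consecutively across epochs, and let $q^i_k=-hg^i_k(x^i_k)+e^i_k$. The workers start at the same point, so unrolling (10) gives

$$x^i_k-\hat x_k=\sum_{m=0}^{k-1}\sum_j(A^m-J)_{ij}\,q^j_{k-1-m}.\tag{12}$$

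We claim that $\|q^i_k\|\le\sqrt2\,hG$ for all $i$ and $k$. Suppose this holds before time $k$. By (9) and (12), every worker is within $\sqrt2\,\kappa hG$ of $\hat x_k$, so $\Gamma^i_k\le4\kappa^2h^2G^2$. Condition (6) says that $(M+1)\kappa^2hG\le\frac1{10}$. Since $\kappa\ge6$, (11) gives

$$\|e^i_k\|\le4.1(M+1)\kappa^2h^2G^2\le0.41\,hG.$$

As $1.41<\sqrt2$, the claim follows by induction.

Applying the spectral bound to (12) now gives
$$\sqrt{V_k}\le\sqrt2\,hG\sum_{m\ge0}(1-s/2)^m=D/\sqrt2.$$
Together with (4), this proves the lemma. ∎

*Proof of Theorem 2.* Put $Q=16/s^2$, so that $16\le Q\le\nu/(1-\rho)$.

If (6) fails and $\gamma\ge\gamma_n$, then $C_1hG\ge\gamma_nQhG>\frac25$. The last term of (7) then exceeds $G^2$, which bounds the left side.

Now assume (6) and let $\gamma\ge3M$. This includes $\gamma=\gamma_n$. Take $z_k=\bar x_k$. Averaging (10) over the workers shows that

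$$w_k=\frac1n\sum_i\big(g^i_k(x^i_k)-g^i_k(\bar x_0)\big)-\frac1h\Big(\frac1n\sum_ie^i_k+(\bar x_{k+1}-\hat x_{k+1})-(\bar x_k-\hat x_k)\Big).$$

By (5) and Lemma 2, the first term has norm at most $L\|\bar x_k-\bar x_0\|+LD$.

For the second term, use $\|x^i-x^j\|^2\le2\|x^i-\hat x\|^2+2\|x^j-\hat x\|^2$. The off-diagonal row and column sums of $A$ are at most $\frac12$, so $\frac1n\sum_i\Gamma^i_k\le2V_k\le D^2$. By (11) and (4), the second term has norm at most

$$Z:=\frac{(M+\frac32)D^2+2Mh^2G^2}h=\big(2M+(M+\tfrac32)Q\big)hG^2\le\tfrac12C_1hG^2.$$

Thus $w\le Lb+LD+Z$. Lemma 3(a) and $\eta L\le\frac14$ turn this into

$$w\le\tfrac13a+\tfrac43(L\eta\sigma+LD+Z).$$

Apply Lemma 3(b), and then Cauchy–Schwarz with weights $\frac12,1,\frac14$:

$$a^2\le\frac{4\Delta}{\eta T}+\frac{32}7(L\eta\sigma+LD+Z)^2\le\frac{4\Delta}{\eta T}+8\big(2L^2\eta^2\sigma^2+L^2D^2+4Z^2\big).$$

This implies (7), and it also proves case 1.

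For case 2, let $K\ge n$. Then $h\le1/(4Ln)$, and $(3+\ln n)^2\le10\sqrt n$ gives
$$40\gamma_nhG\le\frac{100(M+1)G}{L\sqrt n}.$$
So (6) holds when $n\ge n_0$, and $\gamma_{n_0}\ge3M$ suffices. When $n<n_0$, we have $\gamma_{n_0}\ge\gamma_n$. ∎

## 6 Conclusion

The three convergence bounds of Xian and Huang follow from one lemma on shuffled steps with defects. The centralized defect is bounded directly by the retraction estimate. In the decentralized case with small steps, each worker stays within $\sqrt2\,hG$ of a linear gossip update. For larger steps, the stated bound already exceeds $G^2$. The constant $\gamma$ can be taken polylogarithmic in $n$ in general, and independent of $n$ in the regime $K\ge n$ used for the complexity result.

## Appendix: Proof of Proposition 1

We work on the circle $St(2,1)$ with $K=1$, and describe points by their angles. Fix a large integer $m$. The idea is that small gradients accumulate along a chain of $m$ groups until one worker takes a large step. The retraction then spreads the disturbance through the network.

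**Network.** Take a group $B$ of $2^{m+3}$ workers. For each sign $\pm$, take groups $H_j^\pm$ of size $2^{m+1-j}$ for $1\le j\le m$, and groups $E_j^\pm$ of size $2^j$ for $0\le j\le m+3$. The $H$ groups contain fewer than $|B|/2$ workers in total, and the $E$ groups contain $4|B|-2$. Thus $|B|\le n\le6|B|$.

Each worker outside $B$ has self-weight $\frac34$. Its other weights are as follows, spread evenly within each target group:

- A worker in $H_j^\pm$ gives $\frac14$ to $H_{j-1}^\pm$, where $H_0^\pm=B$.
- A worker in $E_0^\pm$ gives $\frac18$ to each of $H_m^+$ and $H_m^-$.
- A worker in $E_j^\pm$ with $j\ge1$ gives $\frac1{16}$ to $E_{j-1}^\pm$ and $\frac3{16}$ to $B$.

These rows contribute some $c_j\le\frac78$ to each column $j$. Give every worker in $B$ the row $\big((1-c_j)/|B|\big)_j$. Then $W$ is doubly stochastic. For $v\perp\mathbf 1$, the rows of $B$ alone show that

$$\|v\|^2-\|Wv\|^2=\sum_{i,j}W_{ij}\big(v_j-(Wv)_i\big)^2\ge\tfrac18\|v\|^2.$$

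Hence $\lambda\le\frac{15}{16}$. Since $W$ is stochastic and singular, $-1\le\delta\le0$. It follows that $\mu:=\alpha/4\in[\frac1{16},\frac18]$ and $s\ge\frac1{64}$.

**Losses.** Fix a smooth $2\pi$-periodic function $\varphi$ with $\varphi'=-1$ on $[0,\pi]$. For a small $\zeta\in(0,1]$, assign the losses

- $\varphi(\pm\theta)$ on $H_j^\pm$ for $j\ge1$,
- $\zeta\varphi(\pm\theta)$ on $E_0^\pm$, and zero on the other $E$ groups,
- $\frac14\sin2\theta-\frac12\sin\theta$ on $B$.

They extend smoothly to the plane with $L$ and $G$ independent of $m$ and $\zeta$. At angle $\pi$ the mirrored derivatives cancel, so $f'(\pi)=|B|/n\ge\frac16$. Set $\eta=\mu\sin(\pi/m)$, which is admissible for large $m$.

**Retraction.** The tangent step of worker $i$ is $u=\alpha\sum_jW_{ij}\sin(\theta_j-\theta_i)-\eta f_i'(\theta_i)$. If $|u|\le10^{-3}$, move from $\theta$ to $\theta+u$. Otherwise *jump* to $\pm2\pi/3$, using the sign of $\theta\in(-\pi,\pi]$, or the sign of $u$ if $\theta=0$.

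For any horizon $T$, only finitely many pairs $(\theta,u)$ cause jumps. Modify the exponential map by bump functions around these pairs, with disjoint supports inside $\{|u|>10^{-3}\}$. This gives a smooth retraction with the same iterates. It satisfies (2) with $M=3\cdot10^6$, because its error is at most $u^2/2$ for $|u|\le10^{-3}$ and at most $2+|u|$ otherwise.

By symmetry, workers in a group share an angle, mirrored groups have opposite angles, and $B$ stays at 0. We follow the groups with sign $+$.

**Step 1: $H_m^+$ approaches $\pi$.** Let $\tau_j$ be the angle of $H_j^+$ minus that of $H_{j-1}^+$, and set $\tau_0=\pi/m$. While all $\tau_j$ lie in $[0,\pi/m]$, the step of $H_j^+$ is $\mu(\sin\tau_0-\sin\tau_j)\in[0,\eta]$. For large $m$ it causes no jump, and

$$\tau_j\leftarrow\tau_j-\mu\sin\tau_j+\mu\sin\tau_{j-1}.$$

This map is order-preserving and sends $[0,\pi/m]^m$ into itself. Starting from zero, the gaps increase to its only fixed point, $\tau_j=\pi/m$. So the angle $\Theta$ of $H_m^+$ satisfies $\cos\Theta\le-\frac12$ from some time $t_1$ on. This time does not depend on $\zeta$.

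**Step 2: $E_0^+$ jumps.** At angle $\psi\in[0,\pi]$, its step is $u=-\mu\cos\Theta\sin\psi+\zeta\eta$. Choose $\zeta$ so small that it makes no jump before $t_1$, and that $0<\psi\le0.1$ at times $1,\dots,t_1$.

From then on $u\ge\frac1{32}\sin\psi$. A step without a jump requires $\sin\psi\le0.032$, so it keeps $\psi\le0.1$. These steps are bounded below by a positive number, so a jump must occur. At $\psi=2\pi/3$ we have $u>10^{-3}$, so the worker remains there.

**Step 3: every $E_j^+$ follows.** We show by induction on $j$ that $E_j^+$ stays in $[0,0.1]$ for a finite time and at $2\pi/3$ afterwards. Let $\psi$ be its angle and $\psi'$ that of $E_{j-1}^+$. Its step is

$$u=\tfrac\mu4\big(\sin(\psi'-\psi)-3\sin\psi\big).$$

- If $\psi,\psi'\in[0,0.1]$, then $\psi+u$ is a convex combination of $0,\psi,\psi'$. The group stays in $[0,0.1]$ or jumps to $2\pi/3$.
- If $\psi\in[0,0.1]$ and $\psi'=2\pi/3$, then $u\ge\frac1{64}(\frac{\sqrt3}2-0.3)>10^{-3}$. The group jumps to $2\pi/3$.
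- If $\psi=2\pi/3$, then $u<-10^{-3}$. The group remains at $2\pi/3$.

This completes the induction.

**Conclusion.** After finitely many iterations, all $E$ groups sit at $\pm2\pi/3$. The second coordinate of $n\hat x$ is then zero, and the first is at most $\frac32|B|-(2|B|-1)<0$. Hence $\bar x$ has angle $\pi$, and the left side of (7) is at least $\frac1{40}$ for all large $T$.

As $T\to\infty$, the right side of (7) tends to $O\big((1+\gamma^2)/m^2\big)$. Therefore $\gamma=\Omega(m)=\Omega(\ln n)$. ∎
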